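# Gittins Indices for Layered Defenses: A Short Proof via Time per Success

Claude

*Autonomous unpublished manuscript*

## Abstract

An attacker facing several chains of security controls can act optimally by ranking their states by Gittins index. Ling et al. (2026) showed that, for a chain of $m$ monotone controls with state set $\mathcal M$, all indices can be found in $\mathcal O(m|\mathcal M|)$ time and $\mathcal O(|\mathcal M|)$ space. We give a short proof directly from the definition of the index. Appending a control to a chain changes the attacker's discounted time per success by an increasing affine map, so this ratio can be minimized one control at a time. A weighted-average argument solves each minimization. The resulting algorithm updates one number per state, with no value functions, fixed-point equations or global ranking of states.

## 1 Introduction

Systems are commonly protected by several controls in sequence, each of which becomes harder to pass after a failed attempt. An intruder who keeps failing on one route will eventually prefer another. Ling et al. (2026) model this as a zero-sum game on parallel chains of controls, in which the attacker's best response is to attack the chain with the largest Gittins index.

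Their method for optimizing the defense recomputes all indices at every iteration. General-purpose algorithms do this in cubic time. The main theorem of Ling et al. (their Theorem 7) lowers the cost to $\mathcal O(m|\mathcal M|)$ per chain, using a dynamic program that extracts states in decreasing order of index. A later argument by Tan, Chin, and Ling (2026) builds piecewise-linear value functions and solves an equation for each state. This paper asks: *can the indices be read directly from the ratio that defines them?*

**Contributions.** We prove the theorem of Ling et al. at full strength in two steps: (i) an explicit formula for the reciprocal of each index, and (ii) a rule that evaluates the formula with a counter that only moves forward. The proof uses no outside results. It covers tied indices, success probabilities of 0 or 1, and controls of length zero.

## 2 Related Work

**Computing Gittins indices.** The index is due to Gittins (1979), and its description by a retirement option to Whittle (1980). The largest-remaining-index method of Varaiya, Walrand, and Buyukkoc (1985) computes it for any finite Markov chain.

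**Indices in security games.** Ling et al. (2026) obtain their bound by accelerating the largest-remaining-index method. Tan, Chin, and Ling (2026) use the retirement description to treat series-parallel graphs, and recover the same running time on chains. Section 5 compares these arguments with ours.

**Multistage jobs.** The closest idea comes from undiscounted scheduling. Scully, Harchol-Balter, and Scheller-Wolf (2018) prove that the optimal-profit functions of consecutive stages compose. They deduce that the reciprocal index of a two-part job is obtained by applying the inverse profit function of the second part to the reciprocal index of the first. Our Theorem 3 is a discounted counterpart of that identity, with the inverse maps derived directly and written explicitly. Aalto (2022) also treats sequential multistage jobs, computing their index by recursively combining the indices of the stages.

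**Cost per success.** Our other ingredients are classical as well. Time per success under a cutoff is the objective in the restart problem of Luby, Sinclair, and Zuckerman (1993). The update in equation (3) is the usual accounting of cost per good unit on a production line with yield losses. Theorem 4 is a discrete form of the marginal value theorem of Charnov (1976). Our contribution is to show that these elementary ideas suffice for the whole theorem.

## 3 Chains of Layered Defenses

An index depends only on its own chain, so we fix one chain with controls $1,\dots,m$ and target $\phi$. Its states are
$$\mathcal M=\{(j,k):1\le j\le m,\ 0\le k\le q_j\},$$
where $j$ is the exposed control and $k$ counts the failures on it.

For $k<q_j$, an attempt in state $(j,k)$ takes time $\ell_j\ge0$. With probability $p_j(k)$ it leads to $(j+1,0)$, or to $\phi$ if $j=m$. Otherwise it leads to $(j,k+1)$. In state $(j,q_j)$ the attacker is locked out for good. Reaching $\phi$ pays 1, discounted at rate $\lambda>0$.

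**Monotonicity.** Throughout, $p_j(0)\ge p_j(1)\ge\dots\ge p_j(q_j)=0$ for every $j$.

**The Gittins index.** Choose a *continuation set* $\mathcal C\subseteq\mathcal M$ containing $(j,k)$. Attack from $(j,k)$ until the chain leaves $\mathcal C$, and let $\tau$ be the elapsed time. The expected discounted reward and expected discounted time are
$$d=\mathbb E\big[e^{-\lambda\tau}\,\mathbf 1\{\phi\text{ is reached}\}\big],\qquad b=\mathbb E\int_0^\tau e^{-\lambda t}\,dt.$$
The Gittins index is $\alpha(j,k)=\max_{\mathcal C}d/b$. The ratio is read as $0$ if $d=0$, and as $\infty$ if $d>0=b$. The appendix checks that this agrees with the other customary definitions.

**Remark 1.** If $p_j(k)=0$, monotonicity makes $\phi$ unreachable from $(j,k)$. Such a state has index 0, and including it in $\mathcal C$ can only add to $b$. We therefore lower $q_j$ to the first such $k$ and always stop there. If some $q_h$ is then 0, all states of controls $1,\dots,h$ have index 0, and we discard these controls. After this linear-time step, $q_j\ge1$ and $p_j(k)>0$ for all $k<q_j$.

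## 4 Computing the Gittins Indices

As usual, we count arithmetic operations and stored real numbers.

**Theorem 2** (Ling et al. 2026, Theorem 7). *For a chain of $m$ monotonically non-increasing controls, the indices of all states can be computed in $\mathcal O(m|\mathcal M|)$ time and $\mathcal O(|\mathcal M|)$ space.*

We compute $1/\alpha$ by minimizing $b/d$, the discounted *time per success*.

### 4.1 A Formula for the Index

Consider control $j$ alone, and put $\delta_j=e^{-\lambda\ell_j}$. A single attempt after $k$ failures has discounted time $(1-\delta_j)/\lambda$ and discounted success probability $\delta_jp_j(k)$. Their ratio is
$$u_j(k)=\frac{1-\delta_j}{\lambda\,\delta_j\,p_j(k)}\qquad(k<q_j),$$
and we set $u_j(q_j)=\infty$. By monotonicity, $u_j$ is non-decreasing.

Now start with $k$ failures, and keep trying until the control falls or the failure count reaches a *cutoff* $r$, where $k<r\le q_j$. The discounted probability of succeeding at failure count $a$, for $k\le a<r$, is
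$$w_j(k,a)=\delta_j^{\,a-k+1}\,p_j(a)\prod_{s=k}^{a-1}\big(1-p_j(s)\big).$$
That attempt contributes $w_j(k,a)u_j(a)$ to the expected discounted time. The total discounted success probability and time are therefore
$$D_j(k,r)=\sum_{a=k}^{r-1}w_j(k,a)>0,\qquad B_j(k,r)=\sum_{a=k}^{r-1}w_j(k,a)\,u_j(a).\tag{1}$$
Define the increasing functions
$$F_{j,r}(x)=\frac{x+B_j(0,r)}{D_j(0,r)},\qquad G_j(x)=\min_{1\le r\le q_j}F_{j,r}(x).$$

**Theorem 3.** *For $k<q_j$,*
$$\frac1{\alpha(j,k)}=(G_m\circ\dots\circ G_{j+1})\big(u_j(k)\big),\tag{2}$$
*where the composition is the identity if $j=m$.*

*Proof.* A continuation set matters only through the first failure count $r_h$ at which it stops in each control $h\ge j$, counting from $k$ in control $j$ and from 0 in later controls. If some $r_h=0$, then $d=0$. So we minimize $b/d$ over independent choices of $r_j\in\{k+1,\dots,q_j\}$ and $r_h\in\{1,\dots,q_h\}$ for $h>j$.

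Let $d_h$ and $b_h$ be the values of $d$ and $b$ when the target is placed just after control $h$. By (1), $b_j/d_j$ is a weighted average of $u_j(k),\dots,u_j(r_j-1)$. Its minimum is $u_j(k)$, attained at $r_j=k+1$.

A later control $h$ is always entered in state $(h,0)$, and what happens there is independent of the entry time. The expected discount factor at entry, counted as 0 if entry never occurs, is $d_{h-1}$. Hence
$$d_h=d_{h-1}D_h(0,r_h),\qquad b_h=b_{h-1}+d_{h-1}B_h(0,r_h).$$
Dividing gives
$$\frac{b_h}{d_h}=F_{h,r_h}\!\left(\frac{b_{h-1}}{d_{h-1}}\right).\tag{3}$$
Each $F_{h,r_h}$ is increasing, and its argument depends only on the earlier cutoffs. Thus $\min(b_h/d_h)=G_h\big(\min(b_{h-1}/d_{h-1})\big)$. Applying this for $h=j+1,\dots,m$ gives (2). ∎

### 4.2 Finding the Best Cutoff

The attacker should give up once the next attempt is no better than the running average. Let $\rho_h(x)$ be the least $r\ge1$ with $F_{h,r}(x)\le u_h(r)$. It exists because $u_h(q_h)=\infty$.

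**Theorem 4.** *The minimum defining $G_h(x)$ is attained at $r=\rho_h(x)$, and $\rho_h(x)$ is non-decreasing in $x$.*

*Proof.* Drop the subscript $h$ and write $\rho=\rho(x)$. For $1\le r<r'\le q$, equation (1) gives
$$F_{r'}(x)=\frac{D(0,r)\,F_r(x)+\sum_{a=r}^{r'-1}w(0,a)\,u(a)}{D(0,r)+\sum_{a=r}^{r'-1}w(0,a)},$$
a weighted average of $F_r(x)$ and $u(r),\dots,u(r'-1)$.

If $r<\rho$, then $u(r)<F_r(x)$, so $F_{r+1}(x)\le F_r(x)$. If $r'>\rho$, then $F_{r'}(x)$ averages $F_\rho(x)$ with numbers $u(a)\ge u(\rho)\ge F_\rho(x)$, so $F_{r'}(x)\ge F_\rho(x)$. Thus $\rho$ is a minimizer.

Finally, an inequality $F_r(x)>u(r)$ remains true when $x$ grows, so $\rho(x)$ cannot decrease. ∎

### 4.3 The Algorithm

**Algorithm 1: Gittins indices of one chain**

```
for j = 1, ..., m:
    x[j,k] ← u_j(k) for all k < q_j
    for h = j+1, ..., m:                       {apply G_h to row j}
        r ← 1
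        for k = 0, ..., q_j − 1:
            while F_{h,r}(x[j,k]) > u_h(r):  r ← r + 1
            x[j,k] ← F_{h,r}(x[j,k])
return α(j,k) = 1/x[j,k] for k < q_j, and α(j,q_j) = 0      {1/0 = ∞}
```

*Proof of Theorem 2.* Apply Remark 1. Tabulate all $u_h(r)$, $D_h(0,r)$ and $B_h(0,r)$ by running products and sums, in $\mathcal O(|\mathcal M|)$ time. Each evaluation of $F_{h,r}$ then takes constant time.

The row $x[j,\cdot]$ starts in non-decreasing order. Suppose it is in this order when the pass for control $h$ begins. By Theorem 4, the cutoffs $\rho_h(x[j,k])$ are non-decreasing in $k$. Each while loop therefore starts at or below the required cutoff and stops exactly at it. So the pass applies $G_h$ to every entry, which preserves the order. By induction on $h$ and Theorem 3, the output is correct.

The pass for a pair $j<h$ updates $q_j$ entries and increments $r$ fewer than $q_h$ times. Since
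$$\sum_{j<h}(q_j+q_h)=(m-1)\sum_jq_j\le m|\mathcal M|,$$
the total time is $\mathcal O(m|\mathcal M|)$. The three tables and the array $x$ occupy $\mathcal O(|\mathcal M|)$ space. ∎

**Remark 5.** The order relations in Theorems 9 and 10 of Ling et al. follow from (2). We have $\alpha(j,k)\ge\alpha(j,k+1)$ because $u_j$ is non-decreasing. We have $\alpha(j,k)\le\alpha(j+1,0)$ because $G_{j+1}(x)\ge G_{j+1}(0)=u_{j+1}(0)$ for $x\ge0$.

## 5 Evaluation

**A worked example.** Take $m=2$, $q_1=q_2=2$, $\lambda=1$ and $\ell_1=\ell_2=\ln2$, so that $u_j(k)=1/p_j(k)$. Let the success probabilities be $2/3,\,1/5$ for the first control and $1/2,\,1/10$ for the second. Then $\alpha(2,0)=1/2$, $\alpha(2,1)=1/10$, and
$$F_{2,1}(x)=4x+2,\qquad F_{2,2}(x)=(80x+50)/21.$$
The first row starts as $(3/2,\,5)$. Since $F_{2,1}(3/2)=8\le u_2(1)=10$, we get $\alpha(1,0)=1/8$. Since $F_{2,1}(5)=22>10$, the cutoff advances and $\alpha(1,1)=1/F_{2,2}(5)=7/150$.

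**Comparison with earlier proofs.** We compare with the arguments as described in the main texts of the following papers, each of which defers further details to an appendix.

- Ling et al. (2026) rely on the correctness of the largest-remaining-index method. They use an ordering theorem to restrict each round to $m$ candidates, and a further dynamic program to score each candidate in constant time as the continuation set grows. Our proof needs none of these three steps.
- Tan, Chin, and Ling (2026) introduce a retirement problem, construct its piecewise-linear value functions from the target backward, and bound their numbers of pieces. They then characterize each index by a fixed-point equation and solve it by a sweep over the pieces. Here the only counterpart is the sweep, which runs over the prefix sums of a single control.
- Scully, Harchol-Balter, and Scheller-Wolf (2018) introduce an auxiliary profit problem, relate it to the index, prove a composition law, and compose piecewise-linear functions by merging lists. This gives the index of an undiscounted $n$-state job in $\mathcal O(n\log n)$ time. To yield Theorem 2, the method would also have to be adapted to discounting and to all starting states. Here a single division, equation (3), replaces the auxiliary problem, and no composed function is ever constructed.

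The saving comes from the direction of the recursion. Working backward from the target, one must summarize the remaining controls by a function of the outside option. Working forward from a given state, one can summarize the controls already processed by a single number.

## 6 Conclusion

The reciprocal Gittins index of a state in a monotone chain is its one-attempt time per success, passed through one explicit increasing map for each later control. Evaluating these maps on sorted inputs gives the time and space bounds of Ling et al. (2026). The argument is specific to chains, and we leave open whether the series-parallel results of Tan, Chin, and Ling (2026) admit a similar treatment.

## Appendix: Other Definitions of the Index

Section 3 uses continuation sets, as Ling et al. do. The following standard observations show that Theorem 2 does not depend on this convention.

**General stopping rules.** Allowing randomized or history-dependent stopping after the first attempt does not raise the index. This is trivial if $\alpha=\alpha(j,k)$ is infinite or $\phi$ is unreachable. Otherwise, consider maximizing $d-\alpha b$ over all such rules. By Remark 1 we may stop at lockout, so the state graph is finite and acyclic. Since discounting is exponential, backward induction gives an optimal rule that depends only on the current state. This rule is a continuation set, so its value is at most 0. Hence $d\le\alpha b$ for every rule.

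**Other charges for time.** Suppose each attempt on control $j$ is charged some $c_j\ge0$ at its start, in place of $(1-\delta_j)/\lambda$. The proof is unchanged, with $u_j(k)=c_j/(\delta_jp_j(k))$.

**Retirement values.** Suppose that stopping short of $\phi$ pays $\gamma\ge0$. Since $\mathbb E[e^{-\lambda\tau}]=1-\lambda b$, a rule earns $d+\gamma(1-\lambda b-d)$. This is at most $\gamma$ exactly when $d\le\gamma(d+\lambda b)$. The least $\gamma$ at which immediate retirement is optimal is therefore $\alpha/(\alpha+\lambda)$, read as 1 if $\alpha=\infty$. This is the normalization of Tan, Chin, and Ling (2026), and converting to it takes constant time per state.
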